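\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Sharp Dimension Bounds for Local Bifurcations\\ in Neural Mass Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\hrule
\tableofcontents
\vspace{.7cm}
\hrule
\vspace{.7cm}

\section*{Abstract}
{\bf
Touboul and Faugeras proposed a planar normal form as a minimal model of the EEG activity of a cortical column. We determine how many dimensions are needed to reproduce all the bifurcations of equilibria of a column with second-order synapses and constant input, when the time constants are fixed and the connectivities are free. If the interneuron populations have distinct time constants and are connected only to the pyramidal cells, the answer is a rule of signs. Order them by time constant, count the blocks of populations of equal sign, and add one if the fastest is inhibitory. In particular, no number of such inhibitory populations takes Jansen and Rit's model beyond dimension four. Wendling and Chauvel's model has one connection between interneurons. We prove that it never needs more than five dimensions, and that it needs exactly five with the time constants used by Touboul and Faugeras. The bound is reached at an explicit codimension four point, where a triple zero eigenvalue meets a Hopf pair at about 32.5 Hz. Near this point, whose connectivities are far from the physiological ones, there are attracting tori combining a gamma and a slow rhythm, and Shil'nikov chaos.
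}

\section{Introduction}
The EEG of an epileptic patient passes through background activity, slow spikes and fast discharges. Neural mass models describe these regimes as attractors of a small system of differential equations, and the transitions as bifurcations. When a model misses a rhythm, the usual remedy is to add a population with its own synaptic time constant \cite{DF}. This is how the model of Wendling, Chauvel and their colleagues \cite{W} was obtained from that of Jansen and Rit \cite{JR}.

Following Grimbert and Faugeras \cite{GF}, Touboul and Faugeras \cite{TF} computed bifurcation diagrams of both models and reported degenerate Bogdanov--Takens points of codimension three. When they varied the input and the total connectivity, the ten-dimensional model showed no behavior absent from the six-dimensional one. They asked for a minimal model of EEG activity and proposed a planar normal form.

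The aim of this paper is to find how far this reduction extends when all the connectivities are allowed to vary. We consider two architectures. In the first, any number of interneuron populations surround the pyramidal cells without interacting with each other. Theorem~\ref{th:star} gives the exact dimension needed near equilibria, and all possible numbers of zero and imaginary eigenvalues. These depend only on how excitation and inhibition alternate along the list of time constants. The second is Wendling and Chauvel's model. Theorem~\ref{th:WC} shows that with the time constants of \cite{TF} the exact dimension is five, and that a single point of codimension four unfolds every possible combination of critical eigenvalues. Theorem~\ref{th:dyn} finds two-frequency rhythms and chaos near this point. The diagrams of \cite{TF} concern other connectivities, and we do not contradict them.

Later bifurcation studies have varied the time constants \cite{Sp}, added a direct excitatory loop \cite{Ga} or taken steep sigmoids \cite{MST}. Planar organizing centers are the basis of \cite{Sa,NAT}. For Wendling and Chauvel's model, Desroches, Faugeras and Krupa \cite{DFK} reduced the equations to eight and found torus canards after adding a slow ninth variable, and K\"oksal Ers\"oz et al.\ \cite{KE} studied bursting by slow-fast methods. We know of no earlier sharp bound valid for all connectivities in either architecture. The idea that feedbacks of alternating signs on successive time scales enrich the dynamics is familiar from single neuron modeling \cite{RS}. Our rule is an exact local version of it that needs no separation of scales. Its upper bound combines Nyquist's argument with Laguerre's proof of Descartes' rule \cite[Part V]{PS}. The method of proving chaos by locating a nilpotent singularity is that of \cite{IR,DIR}.

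\section{Neural mass models}
We use the dimensionless variables of \cite{TF}. The unit of time is the excitatory time constant, $10$ ms, and $D=d/dt$. The sigmoid is $S(x)=1/(1+e^{\theta-x})$ with $\theta=3.36$. The input $P$ is a real constant and all other parameters are positive.

\subsection{Star-shaped columns}
\paragraph{Equations of the model}
A \emph{star-shaped column} consists of pyramidal cells and $n\ge1$ interneuron populations, with signs $\sigma_i=\pm1$ and rates $d_1<\dots<d_n$:
\begin{equation}\label{eq:star}
(D+1)^2Y_0=jS(X),\qquad (D+d_i)^2Y_i=g_iS(\alpha_iY_0),\qquad X=P+\sum_{i=1}^n\sigma_iY_i .
\end{equation}
The variable $X$ is the EEG signal. Jansen and Rit's model has rates $(1/2,1)$ and signs $(-,+)$. A \emph{block} is a maximal run of equal signs in $\sigma_1,\dots,\sigma_n$.

\paragraph{Loop gains}
Put $\tau_i=1/d_i$, and at an equilibrium let $k_i=\sigma_ijS'(X)g_i\alpha_iS'(\alpha_iY_0)\tau_i^2$. The characteristic polynomial is a constant multiple of $F(s)\prod_i(1+\tau_is)^2$, where
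\begin{equation}\label{eq:Fstar}
F(s)=(1+s)^2-\sum_{i=1}^n\frac{k_i}{(1+\tau_is)^2}.
\end{equation}
Every gain vector with the signs $\sigma_i$ is realized, by parameters depending smoothly on it: fix $j$ and the $\alpha_i$, take $X=\theta$ and $Y_0=j/2$, solve for the $g_i$, and then for $P$.

\subsection{Wendling and Chauvel's model}
\paragraph{Equations of the model}
Here the slow inhibitory population also inhibits the fast one:
\begin{equation}\label{eq:WC}
\begin{aligned}
(D+1)^2Y_0&=jS(X), & (D+1)^2Y_1&=P+j\alpha_2S(\alpha_1Y_0),\\
(D+d_1)^2Y_2&=jd_1G_1\alpha_4S(\alpha_3Y_0), & (D+d_2)^2Y_3&=jd_2G_2\alpha_7S(Z),\\
(D+d_1)^2Y_4&=jd_1G_1S(\alpha_3Y_0),
\end{aligned}
\end{equation}
with $X=Y_1-Y_2-Y_3$ and $Z=\alpha_5Y_0-\alpha_6Y_4$. The inhibitory time constants of \cite{TF}, $35$ ms and $5$ ms, give $d_1=2/7$ and $d_2=2$. Since $(D+d_1)^2(Y_2-\alpha_4Y_4)=0$, we work in the attracting invariant space of dimension eight where $Y_2\equiv\alpha_4Y_4$. This discards a double eigenvalue $-d_1$.

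\paragraph{Loop gains}
The excitatory, slow, fast and disinhibitory loops have the positive gains
\begin{align*}
k_e&=j^2\alpha_1\alpha_2S'(X)S'(\alpha_1Y_0), &
k_s&=j^2\tfrac{G_1}{d_1}\alpha_3\alpha_4S'(X)S'(\alpha_3Y_0),\\
k_f&=j^2\tfrac{G_2}{d_2}\alpha_5\alpha_7S'(X)S'(Z), &
k_d&=k_f\,\tfrac{\alpha_6}{\alpha_5}\,j\tfrac{G_1}{d_1}\alpha_3S'(\alpha_3Y_0).
\end{align*}
Let $L_e=(1+s)^2$, $L_s=(1+s/d_1)^2$ and $L_f=(1+s/d_2)^2$. The characteristic polynomial is a constant multiple of $N=L_eL_sL_fF$, where
\begin{equation}\label{eq:FWC}
\begin{aligned}
F&=L_e-\frac{k_e}{L_e}+\frac{k_s}{L_s}+\frac{k_f}{L_f}-\frac{k_d}{L_sL_f},\\
N&=(L_e^2-k_e)L_sL_f+L_e(k_sL_f+k_fL_s-k_d).
\end{aligned}
\end{equation}

\paragraph{Choice of the parameters}
All positive gains are realized by changing only the connectivities and the input. Keep the values $j=12.285$, $G_1=22/3.25$, $G_2=20/3.25$ and $\alpha_5=0.1$ of \cite{TF}, and take
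\begin{equation}\label{eq:real}
\begin{gathered}
\alpha_1=\alpha_3=\frac{2\theta}{j},\qquad
\alpha_2=\frac{8k_e}{j\theta},\qquad
\alpha_4=\frac{8d_1k_s}{j\theta G_1},\qquad
\alpha_6=\frac{2d_1\alpha_5k_d}{\theta G_1k_f},\\
\alpha_7=\frac{4d_2k_f}{j^2G_2\alpha_5S'(\bar Z)},\qquad\text{where}\quad
\bar Z=j\alpha_5\Big(\frac12-\frac{k_d}{\theta k_f}\Big)<\theta .
\end{gathered}
\end{equation}
There is then exactly one value of $P$ for which the model has an equilibrium with $X=\theta$. It satisfies $Y_0=j/2$ and $Z=\bar Z$, and has the prescribed gains.

\subsection{The dimension of a minimal model}
An equilibrium has \emph{type} $(z,h)$ if, counting multiplicities, it has $z$ zero eigenvalues and $h$ pairs of nonzero imaginary eigenvalues. Thus saddle-node, Hopf and Bogdanov--Takens points have types $(1,0)$, $(0,1)$ and $(2,0)$. It is \emph{transversally stable} if all other eigenvalues have negative real part.

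Fix the signs and the time constants, and regard the model as a family in the other parameters. Its \emph{local dimension} is the least $q$ such that, near every equilibrium and parameter value, this family is topologically equivalent to the product of a family of dimension at most $q$ with a fixed linear hyperbolic system. By Shoshitaishvili's reduction theorem \cite[Chapter 5]{K}, it is at most the largest value of $z+2h$.

To obtain lower bounds, write $F=\sum_l f_ls^l$ and suppose that $f_0=\dots=f_{z-1}=0\ne f_z$ for some gains. For nearby gains $F=WU$, where $W$ is the monic polynomial whose roots are the $z$ small eigenvalues, and $U(0)\neq0$. Differentiating with respect to the gains gives $dF\equiv U\,dW \pmod{s^z}$ at that point. Hence the coefficients of $W$ can replace $f_0,\dots,f_{z-1}$ in any system of local coordinates on the gains.

\begin{lemma}\label{lem:unfold}
Consider a transversally stable equilibrium of type $(z,e)$ with $e\in\{0,1\}$. Suppose that it lies, at $(s^z,\kappa_*)$, in a continuous family of equilibria parametrized by all $(W,\kappa)$ near $(s^z,\kappa_*)$, where $\kappa$ is real. If $e=1$, let $\lambda$ continue the imaginary eigenvalue, and suppose that $\re\lambda(s^z,\kappa)$ takes both signs in every neighborhood of $\kappa_*$. Then every type $(z',h)$ with $z'\le z$ and $z'+2h\le z+2e$ occurs arbitrarily nearby at a transversally stable equilibrium, and the local dimension is at least $z+2e$.
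\end{lemma}
\begin{proof}
If $e=0$ or $h=0$, give $W$ exactly $z'$ zero roots, $h$ small imaginary pairs, and small negative roots otherwise. When $e=1$, choose $\kappa$ beforehand so that $\re\lambda<0$. If $e=1$ and $h\ge1$, give $W$ only $h-1$ pairs, and obtain $\re\lambda=0$ by the intermediate value theorem in $\kappa$.

In the same way we find, arbitrarily nearby, sinks and hyperbolic equilibria with $z+2e$ unstable eigenvalues. In a product representation, the sinks force the linear factor to be stable. An unstable manifold of dimension $z+2e$ then embeds in $\R^q$, so $q\ge z+2e$ by invariance of domain.
\end{proof}

\section{Influence of the order of the time constants in star-shaped columns}

\begin{theorem}\label{th:star}
Fix the signs and the distinct rates of a star-shaped column, and let $m$ be its number of blocks. Put
\[
(\nu,\nu_0)=\begin{cases}(m,m)&\text{if the fastest population is excitatory,}\\ (m+1,m-1)&\text{if it is inhibitory.}\end{cases}
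\]
\begin{enumerate}
\item[(a)] Every equilibrium has at most $\nu$ eigenvalues with nonnegative real part.
\item[(b)] The type $(z,h)$ occurs for some parameter values if and only if $z+2h\le\nu$ and $z\le\nu_0$. It then occurs at a transversally stable equilibrium.
\item[(c)] The local dimension is $\nu$.
\end{enumerate}
\end{theorem}

\subsection{Stability of the fixed points: a rule of signs}
Zero terms are ignored when counting sign changes. We first recall a classical fact.

\begin{lemma}\label{lem:desc}
Let $p>0$ and $u_1>\dots>u_r\ge0$. If a nonzero real sequence $e_1,\dots,e_r$ has $V$ sign changes, then $\varphi(x)=\sum e_i(1+u_ix)^{-p}$ has at most $V$ positive zeros.
\end{lemma}
\begin{proof}
This is clear for $V=0$. Otherwise discard the zero terms, and choose $u$ strictly between two consecutive $u_i$ at which the sign changes. The derivative of $(1+ux)^p\varphi$ is
\[
p(1+ux)^{p-1}\sum e_i(u-u_i)(1+u_ix)^{-p-1}.
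\]
The sequence $e_i(u-u_i)$ has $V-1$ sign changes. Apply induction and Rolle's theorem.
\end{proof}

\begin{proposition}\label{prop:rule}
Let $k_1,\dots,k_n$ be any real numbers, and let $V$ be the number of sign changes of $k_1,\dots,k_n,1$. The function \eqref{eq:Fstar} has at most $V+1$ zeros with $\re s\ge0$, counting multiplicities.
\end{proposition}
\begin{proof}
Choose $0<\epsilon<\min(1,d_1)$ so that $F$ has no zero on $\re s=-\epsilon$, and let $n_+$ be the number of zeros to the right of this line. We have
\[
F(s-\epsilon)=(s+1-\epsilon)^2-\sum\frac{k_i'}{(1+\tau_i's)^2},\qquad
\tau_i'=\frac{\tau_i}{1-\epsilon\tau_i},\quad k_i'=\frac{k_i}{(1-\epsilon\tau_i)^2},
\]
and therefore
\[
\im F(i\omega-\epsilon)=2\omega\Big(\sum\frac{k_i'\tau_i'}{(1+\tau_i'^2\omega^2)^2}+1-\epsilon\Big).
\]
By Lemma~\ref{lem:desc}, with $u=0$ for the constant term, this vanishes for at most $V$ values $\omega>0$. It is positive for large $\omega$.

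Let $\vartheta(\omega)$ be the continuous argument of $F(i\omega-\epsilon)$ with $\vartheta(\infty)=\pi$. Then $\vartheta<\pi$ for large $\omega$. The numerator of $F$ has degree $2n+2$, and the $2n$ roots of its denominator lie to the left of the line. So
\[
\vartheta(\infty)-\vartheta(0)=\tfrac\pi2(2n+2-2n_+)-n\pi,
\]
that is, $\vartheta(0)=n_+\pi$. Thus $\vartheta$ takes each of the values $\pi,\dots,(n_+-1)\pi$ on $(0,\infty)$, and $n_+-1\le V$.
\end{proof}

For gains with the signs $\sigma_i$ we have $V+1=\nu$, which proves (a). To bound the multiplicity of zero, we use the Taylor coefficients $f_l$ of $F$. For a polynomial $p(w)=\sum p_lw^l$, put $\Lambda(p)=p_0+p_1+p_2/3$. The expansion $(1+\tau s)^{-2}=\sum(l+1)(-\tau s)^l$ gives
\begin{equation}\label{eq:mom}
\sum_l\frac{p_lf_l}{l+1}=\Lambda(p)-\sum_ik_i\,p(-\tau_i).
\end{equation}
Note that $\Lambda(p)>0$ whenever $p$ is monic and all its roots are negative.

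Suppose that the fastest population is inhibitory. Take $p=\prod_{l=1}^{m-1}(w+u_l)$, where the $u_l>0$ separate the time constants of consecutive blocks. Then $k_ip(-\tau_i)<0$ for every $i$, so the right side of \eqref{eq:mom} is positive. Hence $f_0,\dots,f_{m-1}$ cannot all vanish, and $z\le m-1$. The conditions in (b) are therefore necessary.

\subsection{Bifurcations of maximal dimension}
We finish the proof of Theorem~\ref{th:star} by constructing an equilibrium to which Lemma~\ref{lem:unfold} applies, with $z=\nu_0$ and $z+2e=\nu$.

Select a set $I$ containing one population from each block, and give the other populations the gains $\sigma_i\eta$, with $\eta\ge0$ small. For the moment the selected gains are arbitrary real numbers. By Vandermonde's determinant, $f_0,\dots,f_{m-1}$ are affine coordinates for them. We follow the line
\[
f_0=\dots=f_{m-2}=0,\qquad f_{m-1}=m\kappa ,
\]
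on which the selected gains are affine in $(\kappa,\eta)$. Let $\pi_i(w)=\prod_{l\in I\setminus\{i\}}(w+\tau_l)$. For $\eta=0$, equation \eqref{eq:mom} gives
\begin{equation}\label{eq:line}
k_i=\frac{\Lambda(\pi_i)-\kappa}{\pi_i(-\tau_i)},\qquad i\in I .
\end{equation}
The denominators alternate in sign, and that of the fastest population is positive.

\paragraph{The fastest population is excitatory}
At $\kappa=0$ the gains \eqref{eq:line} have the required signs, and they keep them for small $\eta>0$. The function $F$ has a zero of order at least $m$ at the origin. By Proposition~\ref{prop:rule}, the order is $m$ and all other zeros have negative real part. The coefficients of $W$ are local coordinates, so Lemma~\ref{lem:unfold} applies with $(z,e)=(m,0)$.

\paragraph{The fastest population is inhibitory}
Now $\kappa=0$ gives the wrong signs, and we increase $\kappa$ until a Hopf pair appears. Put $F_\kappa^\flat=F/s^{m-1}$, so that $F^\flat_\kappa(0)=m\kappa$, and take first $\eta=0$.

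By the previous paragraph, the only zero of $F^\flat_0$ with $\re s\ge0$ is a simple zero at the origin. Equation \eqref{eq:mom} with $p=\prod_{l\in I}(w+\tau_l)$ shows that $f_m>0$ there. This zero therefore moves to $-m\kappa/f_m+O(\kappa^2)$. So for some $\kappa_1>0$, all zeros of $F^\flat_{\kappa_1}$ have negative real part.

As $\kappa\to\infty$ we have, locally uniformly in $\xi\neq0$,
\[
\kappa^{-1/2}F(\kappa^{1/4}\xi)\longrightarrow\xi^2+\frac{c}{\xi^2},\qquad
c=\sum_{i\in I}\frac{\tau_i^{-2}}{\pi_i(-\tau_i)} .
\]
The number $c$ is the divided difference of $w^{-2}$ at the points $-\tau_i$. It is positive, because $w^{-2}$ and all its derivatives are positive for $w<0$. By Hurwitz's theorem, $F^\flat_{\kappa_2}$ has a zero with positive real part for some $\kappa_2>\kappa_1$.

The properties of $\kappa_1$ and $\kappa_2$ persist for small $\eta>0$. Let $\kappa_*(\eta)\in(\kappa_1,\kappa_2)$ be the infimum of those $\kappa\ge\kappa_1$ for which $F^\flat_\kappa$ has a zero with positive real part. At $\kappa_*(\eta)$ this function has a zero on the imaginary axis, and it is not the origin. Thus $F$ has at least $m+1$ zeros on the axis.

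It remains to check the signs of the gains. Let $\eta\to0$ along a sequence for which $\kappa_*(\eta)$ converges. The limiting $F$ still has at least $m+1$ zeros on the axis, and only its $m$ selected gains can be nonzero. Proposition~\ref{prop:rule} forces $V\ge m$. So these gains are nonzero, they alternate, and the fastest is negative. Consequently all gains at $\kappa_*(\eta)$ have the required signs for some $\eta>0$, which we fix.

By (a), the equilibrium is transversally stable of type $(m-1,1)$. Along the line, the real part of its simple eigenvalue $\lambda$ is analytic in $\kappa$. It is positive at points arbitrarily close to $\kappa_*$ and nonpositive to the left of $\kappa_*$, hence negative immediately to the left. Since $(W,\kappa)$ are local coordinates, Lemma~\ref{lem:unfold} applies. This proves (b) and (c). \qed

\section{Local bifurcations of Wendling and Chauvel's model}
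With $\alpha_6=0$ and $d_1<1<d_2$, the model \eqref{eq:WC} reduces to a star-shaped column with signs $(-,+,-)$, so that $(\nu,\nu_0)=(4,2)$. With the time constants of \cite{TF}, the connection between the inhibitory populations raises both numbers by exactly one.

\begin{theorem}\label{th:WC}
For all parameter values, every equilibrium of \eqref{eq:WC} has at most five eigenvalues with nonnegative real part. If $d_1=2/7$ and $d_2=2$, the following also hold.
\begin{enumerate}
\item[(a)] Exactly one gain vector gives the type $(3,1)$. Its nonzero imaginary eigenvalues are $\pm i\omega_*$, where
\[
\omega_*^2=\frac{2011+\sqrt{36113081}}{1918}.
\]
\item[(b)] The type $(z,h)$ occurs if and only if $z+2h\le5$ and $z\le3$. Each such type occurs at transversally stable equilibria with gains arbitrarily close to those of (a).
\item[(c)] The local dimension is five.
\end{enumerate}
\end{theorem}

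In the original units, the frequency in (a) is $100\,\omega_*/2\pi\approx32.5$ Hz.

\subsection{Stability of the fixed points}
By \eqref{eq:FWC}, $N$ has degree eight and differs from $L_e^2L_sL_f$ by a polynomial of degree at most four. By Newton's identities, its roots satisfy
\[
\sum\lambda=-(4+2d_1+2d_2),\qquad \sum\lambda^3=-(4+2d_1^3+2d_2^3).
\]
Moreover $N(-1)=-k_eL_s(-1)L_f(-1)\le0$, so $N$ has a real root in $(-\infty,-1]$.

Suppose that at most two roots have negative real part. They are then real. Call them $-\mu_1\le-\mu_2$, with $\mu_2=0$ if there is only one. If there are two, the remaining factor of $N$ is positive at $-1$, so $(\mu_1-1)(\mu_2-1)\le0$. In both cases $\mu_2\le1$.

Let $T\ge0$ be the sum of the other roots. For $x\ge0$ we have $\re(x+iy)^3\le x^3$, so the sum of their cubes is at most $T^3$. The two identities now give
\[
\mu_1\ge3+2d_1+2d_2+T,\qquad \mu_1^3\le4+2d_1^3+2d_2^3+T^3 .
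\]
These are incompatible. Hence at least three of the eight roots have negative real part, which is the first assertion of the theorem.

\subsection{A codimension four point}
From now on $d_1=2/7$ and $d_2=2$. The first Taylor coefficients of $F$ are
\begin{align*}
f_0&=1-k_e+k_s+k_f-k_d,\\
f_1&=2+2k_e-7k_s-k_f+8k_d,\\
f_2&=1-3k_e+\tfrac{147}{4}k_s+\tfrac34k_f-\tfrac{89}{2}k_d .
\end{align*}
For each value $k_f=\kappa$, the equations $f_0=f_1=f_2=0$ have the unique solution
\begin{equation}\label{eq:triple}
k_e=\frac{68+21\kappa}{10},\qquad k_s=\frac{154+28\kappa}{5},\qquad k_d=\frac{50+9\kappa}{2}.
\end{equation}
These gains are positive for $\kappa>0$. Uniqueness shows that $(f_0,f_1,f_2,\kappa)$ are affine coordinates on the gains. On the line \eqref{eq:triple}, expanding \eqref{eq:FWC} gives $32N=s^3Q$, with
\[
Q(s)=98s^5+840s^4+3004s^3+5832s^2+(6270+231\kappa)s+3040+336\kappa .
\]
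Since $Q(0)>0$, we always have $z\le3$. The conditions in (b) are thus necessary.

For $x=\omega^2>0$, the equation $Q(i\omega)=0$ reads
\[
840x^2-5832x+3040+336\kappa=0,\qquad 98x^2-3004x+6270+231\kappa=0 .
\]
Eleven times the first minus sixteen times the second is $8(959x^2-2011x-8360)=0$. The only positive root is $x_*=\omega_*^2$, and it determines $\kappa=\kappa_*$. One finds
\begin{equation}\label{eq:num}
4.18<x_*<4.19,\qquad 19.8<\kappa_*<19.9 .
\end{equation}
At this point $Q=(s^2+x_*)C$, where
\[
C(s)=98s^3+840s^2+(3004-98x_*)s+5832-840x_* .
\]
The coefficients are positive, and the Routh--Hurwitz inequality reduces to $840\cdot3004>98\cdot5832$. So the equilibrium is transversally stable of type $(3,1)$, which proves (a).

By \eqref{eq:num}, the number
\begin{equation}\label{eq:Ciw}
C(i\omega_*)=(5832-1680x_*)+i\omega_*(3004-196x_*)
\end{equation}
lies in the open second quadrant. Along the line \eqref{eq:triple}, the root $\lambda$ through $i\omega_*$ satisfies
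\[
\frac{d\lambda}{d\kappa}(\kappa_*)=\frac{21\,i}{2\omega_*}\cdot\frac{16+11i\omega_*}{C(i\omega_*)} .
\]
The last quotient has negative imaginary part, so $d\re\lambda/d\kappa>0$. Therefore \emph{the three coefficients of $W$ and $\re\lambda$ are local coordinates on the four gains}. Lemma~\ref{lem:unfold} with $(z,e)=(3,1)$ gives (b) and (c). \qed

\paragraph{Numerical values}
The gains at this point are $(k_e,k_s,k_f,k_d)\approx(48.4,\,141.8,\,19.8,\,114.2)$. The realization \eqref{eq:real} has $\alpha_1=\alpha_3\approx0.55$, $\alpha_2\approx9.4$, $\alpha_4\approx1.2$, $\alpha_6\approx0.014$, $\alpha_7\approx220$ and $P\approx180$. The $\alpha_i$ are ratios of synapse counts to a reference count, so values above one are admissible in the equations. They are nevertheless far from those fitted to recordings.

\section{Applications: gamma rhythms and chaos}

\begin{theorem}\label{th:dyn}
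Let $d_1=2/7$ and $d_2=2$, and realize the point of Theorem~\ref{th:WC}(a) by \eqref{eq:real}. Each of the following occurs for parameter values arbitrarily close to this point, with constant input.
\begin{enumerate}
\item[(a)] The model has an attracting invariant two-torus, on which the EEG signal is
\[
X=\theta+\sqrt\delta\,(A_1\cos\phi_1+A_2\cos\phi_2)+o(\sqrt\delta),\qquad \dot\phi_a=\omega_a+O(\delta).
\]
Here $\omega_1=\epsilon$ is any sufficiently small positive number, $\omega_2=\omega_*+O(\epsilon)$, $A_1A_2\ne0$, and $\delta\to0^+$ with $\epsilon$ fixed.
\item[(b)] The model has a Shil'nikov homoclinic orbit to a saddle-focus, and hence horseshoes and infinitely many periodic orbits.
\end{enumerate}
\end{theorem}

\subsection{The quadratic terms}
With the choice \eqref{eq:real}, every sigmoid except $S(Z)$ is at its inflection point. Put $\chi=S''(\bar Z)/(2S'(\bar Z))>0$ and $\zeta=\chi(Z-\bar Z)$. Then $S(Z)-S(\bar Z)$ is proportional to $\zeta+\zeta^2+O(\zeta^3)$. The deviation $w\in\R^8$ from the equilibrium therefore satisfies
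\begin{equation}\label{eq:lure}
\dot w=\mathcal Aw+b\,\ell(w)^2+O(|w|^3),\qquad \ell(w)=\zeta,
\end{equation}
for a matrix $\mathcal A$ and a vector $b$.

To compute $H(s)=\ell(s-\mathcal A)^{-1}b$, replace $\zeta^2$ by an input $v$ and put $y=\chi\alpha_5(Y_0-j/2)$. The linear equations become
\[
\zeta=\Big(1-\frac{k_d}{k_fL_s}\Big)y,\qquad
L_ey=\frac{k_e}{L_e}y-\frac{k_s}{L_s}y-\frac{k_f}{L_f}(\zeta+v).
\]
Thus $Fy=-k_fv/L_f$, and
\[
H=R/N,\qquad R=L_e(k_d-k_fL_s).
\]

We need two facts about $H$. First, on the line \eqref{eq:triple} we have $H=(c_0+c_1s+c_2s^2+\cdots)/s^3$, and for $19<\kappa<20$,
\begin{equation}\label{eq:c}
c_0=\frac{16(50+7\kappa)}{3040+336\kappa}>0,\qquad
\frac{c_1}{c_0}=\frac{100}{50+7\kappa}-\frac{6270+231\kappa}{3040+336\kappa}<0 .
\end{equation}
Second, at $\kappa_*$ the residue of $H$ at $i\omega_*$ is $\rho_*=16R(i\omega_*)/(x_*^2C(i\omega_*))$. Put $g=25+\kappa_*(\frac72+\frac{49}4x_*)$, which exceeds $54\kappa_*$. Then
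\[
R(i\omega_*)=\big((1-x_*)g+14\kappa_*x_*\big)+i\omega_*\big(2g+7\kappa_*(x_*-1)\big).
\]
By \eqref{eq:num} this lies in the open second quadrant, as does \eqref{eq:Ciw}. Hence
\begin{equation}\label{eq:rho}
\re\rho_*>0 .
\end{equation}

\subsection{A gamma rhythm stabilized by a slow wave}
We prove Theorem~\ref{th:dyn}(a). Choose the gains for which $W=(s+\epsilon)(s^2+\epsilon^2)$ and $\re\lambda=0$. This is a transversally stable double Hopf point, with frequencies $\omega_1=\epsilon$ and $\omega_2=\omega_*+O(\epsilon)$. The real parts of the two pairs can be varied independently. We estimate the cubic coefficients \eqref{eq:g} of Appendix~\ref{app:HH} as $\epsilon\to0$.

The eigenvector for $i\omega_a$ with $\ell(q_a)=1$ is a constant multiple of $\operatorname{adj}(i\omega_a-\mathcal A)b/R(i\omega_a)$. It stays bounded, since $R(0)$ and $R(i\omega_*)$ are nonzero. The dual left eigenvector $p_a$ is a constant multiple of $\ell\operatorname{adj}(i\omega_a-\mathcal A)/N'(i\omega_a)$. So $p_1=O(\epsilon^{-2})$ and $p_2=O(1)$, and the terms $r_{1b}$ and $r_{2b}$ in \eqref{eq:g} obey the same bounds.

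With $c_0$ taken at $\kappa_*$, we have
\[
H(0)\sim\frac{c_0}{\epsilon^3},\qquad
H(2i\omega_1)\sim\frac{-c_0}{3(1+2i)\epsilon^3},\qquad
\rho_1\sim-\frac{(1+i)c_0}{4\epsilon^2},\qquad \rho_2\to\rho_* .
\]
Also $H(\pm i\omega_2\pm i\omega_1)=O(\epsilon^{-1})$ and $H(2i\omega_2)=O(1)$. Since
\[
\re\Big[-\frac{1+i}4\Big(4-\frac2{3(1+2i)}\Big)\Big]=-\frac9{10},
\]
the entries of $M=(\re g_{ab})$ satisfy
\[
M_{11}\sim-\frac{9c_0^2}{10\,\epsilon^5},\qquad
M_{12}\sim-\frac{c_0^2}{\epsilon^5},\qquad
M_{21}\sim M_{22}\sim\frac{4c_0\re\rho_*}{\epsilon^3}.
\]
For small $\epsilon$ the trace of $M$ is negative, and by \eqref{eq:rho},
\[
\det M\sim\tfrac25\,c_0^3\,\epsilon^{-8}\re\rho_*>0 .
\]
Appendix~\ref{app:HH} now gives the attracting torus. Both modes appear in $X$: on each eigenvector $\zeta=1$, so $y\ne0$, and $X-\theta$ is a nonzero multiple of $L_e(i\omega_a)y$. \qed

\medskip
Because $M_{22}>0$, the pure gamma cycle born at this double Hopf point is unstable. It is the coupling with the slow wave that makes the fast rhythm observable.

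\subsection{Shil'nikov orbits}
We prove Theorem~\ref{th:dyn}(b). Take $\kappa$ slightly below $\kappa_*$ on the line \eqref{eq:triple}. The equilibrium is then transversally stable of type $(3,0)$. As $H$ has a triple pole at the origin, the projection of $b$ on the center subspace is a cyclic vector. In suitable coordinates this projection is $(0,0,1)$, the linear part is $\dot u_1=u_2$, $\dot u_2=u_3$, $\dot u_3=0$, and $\ell=c_0u_1+c_1u_2+c_2u_3$. By \eqref{eq:lure}, on the center manifold $u=u_1$ satisfies
\[
\dddot u=(c_0u+c_1\dot u+c_2\ddot u)^2+O(|(u,\dot u,\ddot u)|^3).
\]
The coefficients of $u^2$ and $u\dot u$ are nonzero by \eqref{eq:c}.

We unfold this point by taking $W=s^3+w_2s^2+w_1s$ and adding $\Delta$ to the input $P$. When $\Delta=0$ the equilibrium persists, and the parameters of Appendix~\ref{app:nil} are $(\mu_1,\mu_2,\mu_3)=(0,-w_1,-w_2)$. The transfer function from $P$ to $Y_0$ is $jL_sL_f/(4N)$, which has a triple pole at the origin. So $\Delta$ enters the equation for $\dot u_3$ with a nonzero coefficient, and $\partial\mu_1/\partial\Delta\ne0$. The map $(\Delta,w_1,w_2)\mapsto\mu$ is therefore a local diffeomorphism, and the theorem recalled in Appendix~\ref{app:nil} applies. \qed

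\section{Conclusion}
We have determined the dimension that a minimal model needs in order to reproduce the bifurcations of equilibria of two families of columns. The table gives some cases, with signs listed from the slowest population to the fastest.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Column & Local dimension & Largest $z$\\
\hline
Star-shaped, $(-,+)$ & 2 & 2\\
Star-shaped, $(+,-)$ & 3 & 1\\
Star-shaped, $(-,\dots,-,+,-,\dots,-)$ & 4 & 2\\
Star-shaped, $(-,+,-,+)$ & 4 & 4\\
Star-shaped, $(+,-,+,-)$ & 5 & 3\\
Wendling and Chauvel, $d_1=2/7$, $d_2=2$ & 5 & 3\\
\hline
\end{tabular}
\end{center}

In a star-shaped column, the plane suffices locally exactly when every inhibitory population is slower than every excitatory interneuron population. Adding a population inside an existing block never creates a new type, and $h$ rhythms can be born at one equilibrium only if there are at least $2h-1$ blocks. The last two lines show that the single connection between Wendling and Chauvel's inhibitory populations has the same effect on the types as an additional slow excitatory population.

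The dimension bounds concern neighborhoods of equilibria and do not limit the complexity of large-amplitude activity. We have not determined which of the nonplanar bifurcations survive when the connectivities are confined to physiological ranges.

\appendix
\section{The bifurcation results used}

\subsection{Double Hopf bifurcation}\label{app:HH}
Suppose that in \eqref{eq:lure} the matrix $\mathcal A$ has simple eigenvalues $\pm i\omega_1,\pm i\omega_2$ with $\omega_2>4\omega_1>0$, and that its other eigenvalues have negative real part. Let $q_a$ and $p_a$ be right and left eigenvectors for $i\omega_a$, with $\ell(q_a)=p_aq_a=1$. Then $\rho_a=p_ab$ is the residue of $H$ at $i\omega_a$. The normal form on the center manifold is \cite[Sections 8.6 and 8.7]{K}
\[
\dot z_a=\lambda_az_a+z_a\big(g_{a1}|z_1|^2+g_{a2}|z_2|^2\big)+O(|z|^4),\qquad a=1,2 .
\]
In these coordinates, the linear part of $\ell(w)$ is $2\re(z_1+z_2)$ and its quadratic part is
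\begin{multline*}
2H(0)(|z_1|^2+|z_2|^2)+2\re\big[H(2i\omega_1)z_1^2+H(2i\omega_2)z_2^2\big]\\
+4\re\big[H(i\omega_1+i\omega_2)z_1z_2+H(i\omega_1-i\omega_2)z_1\bar z_2\big].
\end{multline*}
Collecting the resonant terms of $\rho_a\ell(w)^2$ gives, for $a\ne a'$,
\begin{equation}\label{eq:g}
\begin{aligned}
g_{aa}&=\rho_a\big(4H(0)+2H(2i\omega_a)\big)+r_{aa},\\
g_{aa'}&=4\rho_a\big(H(0)+H(i\omega_a+i\omega_{a'})+H(i\omega_a-i\omega_{a'})\big)+r_{aa'} .
\end{aligned}
\end{equation}
The terms $r_{a1},r_{a2}$ come from the cubic part of \eqref{eq:lure}, and are $O\big(|p_a|(|q_1|+|q_2|)^3\big)$.

Suppose that the matrix $M$ of the real parts of these coefficients has negative trace and positive determinant. Move the parameters smoothly so that $(\re\lambda_1,\re\lambda_2)^T=-\delta M(1,1)^T$, and write $z_a=\sqrt\delta\,\xi_ae^{i\phi_a}$. Near $\xi=(1,1)$,
\[
\dot\xi_a=\delta\,\xi_a\big(M_{a1}(\xi_1^2-1)+M_{a2}(\xi_2^2-1)\big)+O(\delta^{3/2}),\qquad \dot\phi_a=\omega_a+O(\delta),
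\]
and all terms depending on the angles are $O(\delta^{3/2})$ together with their derivatives. The point $(1,1)$ is a hyperbolic sink of the truncated amplitude equations, with Jacobian $2\delta M$. By the integral manifold theorem of averaging \cite[Chapter VII]{H}, the full system has an attracting invariant torus $\xi=(1,1)+o(1)$ for all small $\delta>0$. The flow on it may be quasi-periodic or phase-locked.

\subsection{Nilpotent singularity of codimension three}\label{app:nil}
Consider a smooth three-parameter family $\dddot u=\Psi(u,\dot u,\ddot u;\pi)$. Suppose that at the origin, for $\pi=0$, the function $\Psi$ and its first derivatives in $(u,\dot u,\ddot u)$ vanish, while $\Psi_{uu}\ne0$ and $\Psi_{u\dot u}\ne0$. Let $u_c(\pi)$ be the nearby critical point of $\Psi(\cdot,0,0;\pi)$, and let $\mu_1,\mu_2,\mu_3$ be the values of $\Psi,\Psi_{\dot u},\Psi_{\ddot u}$ at $(u_c,0,0;\pi)$. The unfolding is generic if $\pi\mapsto\mu$ is a local diffeomorphism.

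Ib\'a\~nez and Rodr\'iguez \cite{IR} proved that every generic unfolding has Shil'nikov homoclinic orbits for arbitrarily small values of $\pi$; see also \cite[Theorem A]{BIR}. The theorem is a perturbation result for a rescaled polynomial limit family. We apply it on a center manifold, which can be taken of any finite order of smoothness, as is done in \cite{DIR}. By Shil'nikov's theorem, every neighborhood of such an orbit contains horseshoes \cite[Section 6.5]{GH}.

\begin{thebibliography}{99}
\bibitem{BIR} P.~G. Barrientos, S. Ib\'a\~nez and J.~A. Rodr\'iguez. Heteroclinic cycles arising in generic unfoldings of nilpotent singularities. \emph{J. Dynam. Differential Equations} 23, 2011. arXiv:1507.06249.
\bibitem{DF} O. David and K.~J. Friston. A neural mass model for MEG/EEG: coupling and neuronal dynamics. \emph{NeuroImage} 20, 2003.
\bibitem{DFK} M. Desroches, O. Faugeras and M. Krupa. Slow-fast transitions to seizure states in the Wendling-Chauvel neural mass model. 2016. hal-01404623.
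\bibitem{DIR} F. Drubi, S. Ib\'a\~nez and J.~A. Rodr\'iguez. Coupling leads to chaos. \emph{J. Differential Equations} 239, 2007.
\bibitem{Ga} A. Garnier, A. Vidal, C. Huneau and H. Benali. A neural mass model with direct and indirect excitatory feedback loops: identification of bifurcations and temporal dynamics. \emph{Neural Computation} 27, 2015.
\bibitem{GF} F. Grimbert and O. Faugeras. Bifurcation analysis of Jansen's neural mass model. \emph{Neural Computation} 18, 2006.
\bibitem{GH} J. Guckenheimer and P. Holmes. \emph{Nonlinear Oscillations, Dynamical Systems, and Bifurcations of Vector Fields}. Springer, 1983.
\bibitem{H} J.~K. Hale. \emph{Ordinary Differential Equations}. Wiley, 1969.
\bibitem{IR} S. Ib\'a\~nez and J.~A. Rodr\'iguez. Shil'nikov configurations in any generic unfolding of the nilpotent singularity of codimension three on $\R^3$. \emph{J. Differential Equations} 208, 2005.
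\bibitem{JR} B.~H. Jansen and V.~G. Rit. Electroencephalogram and visual evoked potential generation in a mathematical model of coupled cortical columns. \emph{Biological Cybernetics} 73, 1995.
\bibitem{KE} E. K\"oksal Ers\"oz, J. Modolo, F. Bartolomei and F. Wendling. Neural mass modeling of slow-fast dynamics of seizure initiation and abortion. \emph{PLoS Computational Biology} 16, 2020.
\bibitem{K} Yu.~A. Kuznetsov. \emph{Elements of Applied Bifurcation Theory}, third edition. Springer, 2004.
\bibitem{MST} H. Mahdi, J. Sieber and K. Tsaneva-Atanasova. Alpha-delta transitions in cortical rhythms as grazing bifurcations. arXiv:2411.16449.
\bibitem{NAT} K. Nechyporenko, P. Ashwin and K. Tsaneva-Atanasova. A dynamical blueprint for brain state organization. arXiv:2507.15519.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.
\bibitem{RS} L. Ribar and R. Sepulchre. Neuromodulation of neuromorphic circuits. \emph{IEEE Trans. Circuits and Systems I} 66, 2019.
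\bibitem{Sa} M.~L. Saggio, A. Spiegler, C. Bernard and V.~K. Jirsa. Fast--slow bursters in the unfolding of a high codimension singularity and the ultra-slow transitions of classes. \emph{J. Mathematical Neuroscience} 7, 2017.
\bibitem{Sp} A. Spiegler, S.~J. Kiebel, F.~M. Atay and T.~R. Kn\"osche. Bifurcation analysis of neural mass models: impact of extrinsic inputs and dendritic time constants. \emph{NeuroImage} 52, 2010.
\bibitem{TF} J. Touboul and O. Faugeras. Codimension two bifurcations and rythms in neural mass models. arXiv:0907.2718, 2009.
\bibitem{W} F. Wendling, F. Bartolomei, J.~J. Bellanger and P. Chauvel. Epileptic fast activity can be explained by a model of impaired GABAergic dendritic inhibition. \emph{European J. Neuroscience} 15, 2002.
\end{thebibliography}

\end{document}
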